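# On the Worst-Case Information Loss of Maximum Likelihood Distribution Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In perturbation-based privacy preserving data mining, users add noise to their values and a collector estimates the original distribution. The standard estimator is the EM algorithm of Agrawal and Aggarwal, which computes a maximum likelihood estimate (MLE) and was put forward as the best possible. We determine how far from best it can be in their $L_1$ metric of information loss, when the original density is a histogram on $K$ known bins.

For every perturbing density and every sample size, the worst-case loss of the MLE is at most $36\sqrt K$ times the minimax loss. For infinitely many $K$, we construct an additive perturbation for which linear inversion beats the MLE by a factor of order $\sqrt K$ at all sufficiently large sample sizes. This perturbation is locally differentially private, and with inversion it achieves the optimal error rate for its privacy level. At one sample size, inversion has loss $O(K^{-1/2})$ while every EM iterate from the uniform start has loss bounded below by a constant. For infinitely many $K$ and large samples, a gap of order at least $K^{1/4}$ already appears for a noise density with three steps, each one bin wide.

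**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A collector of personal data often needs only the distribution of an attribute. Agrawal and Srikant [4] proposed that each user report $Z=X+Y$, where $X$ is the true value and $Y$ is independent noise with a public density $f_Y$. The collector then reconstructs the density of $X$ from $N$ reports.

Agrawal and Aggarwal [3] measured the quality of a reconstruction by its *information loss*, which is half the expected $L_1$ error. They modeled the density as a histogram with $K$ bins and derived an EM algorithm for maximizing the likelihood. They described the resulting estimate as the best that a reconstruction algorithm can achieve. We ask how much can be gained over it in their model and their metric.

Later work has mostly favored this algorithm, now also called the iterative Bayesian update [5]. ElSalamouny and Palamidessi [11, 12] repaired its convergence proof and gave conditions for its consistency. In their experiments it is comparable to matrix inversion or much better. Without perturbation, the MLE attains the minimax $L_1$ rate [14]. With perturbation, it is asymptotically efficient in an identifiable model if every bin has positive mass.

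Real histograms often have empty bins, and there the limit law of the MLE is a Gaussian projected on a cone [16, 17]. Such a projection can increase the error of linear functionals [18] and the risk under a suitable quadratic loss [13]. The cause is that many small biases from nonnegativity add up, an effect also studied for private microdata in [1]. Constrained least squares can be polynomially suboptimal on specially designed convex sets [7].

Our lower bounds use the same accumulation of biases. In the model of [3], however, the constraint set is the simplex, the loss weighs all bins equally, and the channel is a convolution. Only the noise density can be chosen. We know of no earlier result showing an unbounded advantage of inversion over the MLE in this model.

Section 2 sets up the comparison. Section 3 proves the upper bound, and Section 4 constructs a perturbation which attains it. Section 5 treats a much simpler perturbation, and Section 6 concludes.

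### 1.1 Contributions of this paper

We show that the largest possible improvement over the MLE in worst-case information loss is of order $\sqrt K$.

- The factor never exceeds $36\sqrt K$. This needs no assumption on the noise density, the bin lengths or the sample size (Theorem 3.1).
- For infinitely many $K$ and equal bins, there is an $\varepsilon$-locally differentially private additive for which inversion has loss $O(K/(\varepsilon\sqrt N))$ on every histogram. On one fixed histogram, the MLE has loss $\Omega(K^{3/2}/(\varepsilon\sqrt N))$ for all $N$ above a threshold $N_0=\Theta(K^3/\varepsilon^2)$. At $N=N_0$ the same lower bound holds for all EM iterates from the uniform start, so even a stopping rule that knows the answer does not help (Theorem 4.1).
- For certain three-step noise densities, including some arbitrarily close to uniform, the factor is at least of order $K^{1/4}$ for infinitely many $K$ and large $N$ (Theorem 5.1).

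## 2. QUANTIFICATION OF OPTIMALITY

The domain of $X$ is divided into known bins $\Omega_0,\dots,\Omega_{K-1}$, and the density of $X$ is constant on each. We identify this density with its vector $p$ of bin probabilities. Let $\mathcal C$ be the probability simplex in $\mathbb R^K$, and let $H$ be the space of vectors whose entries sum to zero. We write $\|\cdot\|$ for the Euclidean norm, $\delta_i$ for the coordinate vectors, and $x_-=\max(-x,0)$.

Let $k_i$ be the density of $Z$ when $X$ is uniform on $\Omega_i$. For $e\in\mathbb R^K$ put $q_e=\sum_i e_ik_i$, so that $Z$ has density $q_p$. Given reports $z_1,\dots,z_N$, the log-likelihood and the EM update are

$$\mathcal L(p)=\sum_{j=1}^N\ln q_p(z_j),\qquad p_i^+=\frac{p_i}{N}\sum_{j=1}^N\frac{k_i(z_j)}{q_p(z_j)}.$$

The EM sequence starts at the uniform vector $p^0$ and sets $p^{t+1}=(p^t)^+$. Its likelihood is nondecreasing, and it converges to a maximizer of $\mathcal L$ on $\mathcal C$ [8]. Maximizers need not be unique [11], so $\hat p_{ML}$ denotes any measurable choice of one.

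The information loss of an estimate $\hat p$ and the minimax loss are

$$\mathcal I(p,\hat p)=\tfrac12E\|\hat p-p\|_1,\qquad \mathcal I^*=\inf_{\hat p}\sup_{p\in\mathcal C}\mathcal I(p,\hat p).$$

The infimum is over all reconstruction algorithms that use the same $N$ reports.

We call $f_Y$ *$\varepsilon$-private* if $f_Y(z-x)\le e^\varepsilon f_Y(z-x')$ for all $z$ and all $x,x'$ in the domain. This is local differential privacy. It bounds the mutual information of $X$ and $Z$ by $\varepsilon$ nats, so the privacy loss defined in [3] is at most $\varepsilon$.

Finally, for $e,e'\in H$ we write

$$R_e=q_e/q_p,\qquad \langle e,e'\rangle_p=\int R_eR_{e'}\,q_p .$$

This is the Fisher inner product at $p$, and $\|\cdot\|_p$ denotes its norm.

## 3. AN UPPER BOUND FOR EVERY PERTURBATION

**THEOREM 3.1.** *For every perturbing density, every partition into $K$ bins and every $N\ge1$,*

$$\sup_{p\in\mathcal C}\mathcal I(p,\hat p_{ML})\le36\sqrt K\;\mathcal I^*.$$

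We first bound the error in the distribution of the reports, measured by

$$\Delta(p,p')=\int\frac{(q_p-q_{p'})^2}{q_p+q_{p'}}.$$

The proof combines van de Geer's bounded likelihood ratio for convex models [19] with a leave-one-out argument of the kind used in [15].

**PROPOSITION 3.1.** *For every $p\in\mathcal C$, we have $E\,\Delta(p,\hat p_{ML})\le16(K-1)/(N+1)$.*

PROOF. Draw $N+1$ reports and write $q=q_p$. Let $\hat q$ be the report density fitted by maximum likelihood to all of them, and let $\hat q_j$ be the one fitted without $z_j$. Fix $j$ and put $b_l=\hat q_j(z_l)/\hat q(z_l)-1$. The first-order optimality conditions of the two fits give

$$\sum_lb_l\le0,\qquad\sum_{l\ne j}\Big(\frac1{1+b_l}-1\Big)\le0.$$

Adding them, we obtain

$$\sum_{l\ne j}\frac{b_l^2}{1+b_l}\le-b_j\le1.$$

Hence $b_j\le0$ and every $b_l<2$. It follows that $\|b\|^2\le3|b_j|+b_j^2\le4|b_j|$.

The vector $b$ lies in the space $\{(q_e(z_l)/\hat q(z_l))_l:e\in H\}$. This space does not depend on $j$ and has dimension at most $K-1$. If $P$ is the orthogonal projection on it, then $b_j^2\le P_{jj}\|b\|^2$, so $|b_j|\le4P_{jj}$. At the point $z_j$ we therefore have

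$$\frac{2q}{q+\hat q_j}\le\frac{2q}{q+\hat q}+2|b_j|\le\frac12\Big(1+\frac q{\hat q}\Big)+8P_{jj}.$$

Sum over $j$. Optimality of $\hat q$ gives $\sum_jq(z_j)/\hat q(z_j)\le N+1$, so the right sides sum to at most $N+1+8(K-1)$. Since $z_j$ is independent of $\hat q_j$, each left side has expectation

$$E\int\frac{2q^2}{q+\hat q_j}=1+\tfrac12E\,\Delta(p,\hat p_{ML}).$$

Rearranging proves the bound. ■

We transfer this estimate to the original distribution by a modulus of continuity argument, as in [9].

PROOF OF THEOREM 3.1. Fix $p,p'\in\mathcal C$ and write $\Delta=\Delta(p,p')$. Put

$$m=\frac{p+p'}2,\qquad s=\frac1{1+2\sqrt{N\Delta}},\qquad p_\pm=m\pm\frac s2(p'-p).$$

The $\chi^2$ divergence of $q_{p_\pm}$ from $q_m$ is $s^2\Delta/2$, and it bounds the Kullback–Leibler divergence. By Pinsker's inequality and the triangle inequality, the laws of $N$ reports under $p_+$ and $p_-$ are within total variation $s\sqrt{N\Delta}\le1/2$. Le Cam's two-point inequality gives $\mathcal I^*\ge\frac s4\cdot\frac12\|p-p'\|_1$. Thus for all $p,p'\in\mathcal C$,

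$$\tfrac12\|p-p'\|_1\le4\big(1+2\sqrt{N\Delta(p,p')}\big)\,\mathcal I^*.$$

Set $p'=\hat p_{ML}$ and take expectations. Proposition 3.1 bounds the result by $4(1+8\sqrt K)\,\mathcal I^*$. ■

## 4. A PERTURBATION WHICH ATTAINS THE BOUND

From now on the bins are equal. By rescaling, we take $\Omega_i=[i-\frac12,i+\frac12]$.

**THEOREM 4.1.** *There are absolute constants $A,L_0,c_0,C_0>0$ with the following property. Let $L\ge L_0$ be odd, let $0<\varepsilon\le1/4$, and put*

$$K=AL^2,\qquad N_0=\lceil4A^{3/2}K^3/\varepsilon^2\rceil.$$

*Then there are an $\varepsilon$-private density $f_Y$ and a histogram $p\in\mathcal C$ such that:*

*(a) For every $N$, linear inversion followed by clipping has information loss at most $C_0K/(\varepsilon\sqrt N)$ on every histogram.*

*(b) Let the data come from $p$, and let $N\ge N_0$. With probability at least $0.9$, every $p'\in\mathcal C$ with $\mathcal L(p')\ge\max_{\mathcal C}\mathcal L-c_0K$ satisfies*

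$$\|p'-p\|_1\ge c_0K^{3/2}/(\varepsilon\sqrt N).$$

*(c) Let the data come from $p$, and let $N=N_0$. With probability at least $0.9$, the EM iterates satisfy $\|p^t-p\|_1\ge c_0$ for all $t\ge0$.*

For $\varepsilon\le1/4$, every $\varepsilon$-locally differentially private mechanism on $K$ symbols has minimax $L_1$ error at least a constant times $\min\{1,K/(\varepsilon\sqrt N)\}$ [10]. Part (a) therefore shows that our perturbation is an order-optimal mechanism. Parts (a) and (b), together with Theorem 3.1, give

$$\sup_{p'\in\mathcal C}\mathcal I(p',\hat p_{ML})=\Theta(\sqrt K)\,\mathcal I^*\qquad\text{for all }N\ge N_0.$$

The idea is as follows. An unconstrained estimate is negative in about half of the empty bins, and correcting these entries costs order $K$ in log-likelihood. We arrange a direction which raises all the empty bins at once and is almost invisible in the reports. It moves about half of the other bins $L$ times as far. The likelihood favors this direction, and the information loss grows by a factor of order $L$.

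Throughout the proof, $A$ is a sufficiently large multiple of $1024$. The constants $c,c_1,c_2,C$, and those implied by $\asymp$ and $O(\cdot)$, are absolute and **do not depend on $A$**. The notation $o(1)$ refers to $L\to\infty$ with $A$ fixed, uniformly in $\varepsilon$ and $N\ge N_0$.

### 4.1 Derivation of the Perturbing Distribution

Read indices modulo $K$. Let $\Pi_0$ be the orthogonal projection on the span of $\cos(\pi i/2)$ and $\sin(\pi i/2)$. Let $\Pi_1$ be the projection on the $L$-periodic vectors of $H$. These two spaces are orthogonal because $L$ is odd. Let $\Pi_2$ project on their orthogonal complement in $H$, and define the circulant matrix

$$T=K^{-1/2}\,\Pi_0+(L/K)^{1/2}\,\Pi_1+\Pi_2.$$

Its pseudoinverse $T^\dagger$ satisfies

$$\|T^\dagger\delta_i\|^2=\frac1K\operatorname{tr}(T^\dagger)^2\le\frac1K\Big(2K+(L-1)\frac KL+K\Big)\le4.\tag{1}$$

As operators on $\ell_\infty$, the projection on constants, $\Pi_0$ and $\Pi_1$ have norms at most $1$, $1$ and $2$. Hence $\|Tx\|_\infty\le5\|x\|_\infty$.

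We use the existence of flat Littlewood polynomials [6]. For every degree $n\ge2$, some polynomial with coefficients $\pm1$ has modulus between $c\sqrt n$ and $C\sqrt n$ on the whole unit circle. Thus there is $\zeta\in\{\pm1\}^K$ whose cyclic convolution satisfies $\|\zeta*x\|\asymp\sqrt K\|x\|$ for all $x$. This vector plays the role of the Hadamard matrix in [2]. Put $\psi=T\zeta/5$. Then

$$\sum_i\psi_i=0,\qquad\|\psi\|_\infty\le1,\qquad\|\psi*e\|\asymp\sqrt K\,\|Te\|.\tag{2}$$

Let $\beta=\varepsilon/A$ and $\gamma=\beta/K^2$. The perturbing additive is $Y=Y_1+KY_2+Y_3$, with independent terms:

- $Y_1$ takes the value $i\in\{0,\dots,K-1\}$ with probability $(1+\beta\psi_i)/K$.
- $Y_2$ takes the value $n\in\mathbb Z$ with probability $g_n$ proportional to $e^{-\gamma|n|}$.
- $Y_3$ is uniform on $[-\frac12,\frac12]$.

At two points within distance $K$, the values of $f_Y$ have ratio at most $e^{2\gamma}(1+\beta)/(1-\beta)\le e^\varepsilon$. So $f_Y$ is $\varepsilon$-private.

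**PROPOSITION 4.1.** *For all $p,p'\in\mathcal C$ and $e\in H$,*

$$\|e\|_p\asymp\beta\|Te\|,\qquad\sup|R_e|\le C\sqrt K\,\|e\|_p,\qquad\sup|q_{p'}/q_p-1|\le C\beta.$$

PROOF. The offset of $X$ within its bin, added to $Y_3$, has the triangular density on $[-1,1]$. Hence each $k_i$ is linear between consecutive integers. At an integer $s$,

$$k_i(s)=\frac{1+\beta\psi_{s-i}}K\,g_{\lfloor(s-i)/K\rfloor}=\nu_s\big(1+\beta\psi_{s-i}+O(\gamma)\big),\qquad\nu_s=\frac{g_{\lfloor s/K\rfloor}}K.$$

This gives the third claim. It also shows that $q_p\asymp\nu_s\asymp\nu_{s+1}$ on $[s,s+1]$.

Put $h_s=q_e(s)/\nu_s$. The integral of the square of a linear function over a unit interval is comparable to the sum of its squared endpoint values. Therefore

$$\|e\|_p^2\asymp\sum_s\nu_sh_s^2,\qquad\sup|R_e|\le C\sup_s|h_s|.$$

For $e\in H$ we have $\|e\|_1\le\sqrt K\|e\|\le K\|Te\|$, and so

$$h_s=\beta(\psi*e)_s+O(\beta\|Te\|/K).$$

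The weights $\nu_s$ give mass $1/K$ to each residue modulo $K$. The first two claims now follow from (2). ■

### 4.2 Linear Reconstruction Algorithm

Let $\Psi$ be cyclic convolution with $\psi$, and let $\{z\}$ be the fractional part of $z$.

1. Compute $\hat y=\frac1N\sum_j(4-6\{z_j\})\,\delta_{\lfloor z_j\rfloor\bmod K}$.
2. Compute $\tilde p=\mathbf 1/K+(K/\beta)\,\Psi^\dagger\hat y$.
3. Set the negative entries of $\tilde p$ to zero and normalize.

PROOF OF THEOREM 4.1(a). Let $p$ be any histogram. Since $q_p$ is linear on $[s,s+1]$,

$$\int_0^1(4-6x)\,q_p(s+x)\,dx=q_p(s).\tag{3}$$

Thus $E\hat y=(\mathbf 1+\beta\Psi p)/K$, and $E\tilde p=p$. By (1) and (2), $\|\Psi^\dagger\delta_i\|\le C/\sqrt K$. Hence $E\|\tilde p-p\|^2\le CK/(\beta^2N)$, which gives $E\|\tilde p-p\|_1\le CK/(\beta\sqrt N)$.

The entries of $\tilde p$ sum to one. Step 3 therefore moves it in $\ell_1$ by twice its negative mass, which is at most $\|\tilde p-p\|_1$. ■

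### 4.3 Properties of the Likelihood

Define

$$v_i=\sin(\pi i/2)-\mathbb 1[L\text{ divides }i],\qquad w=\mathbf 1+Lv.$$

The vector $w$ is the sum of $L\sin(\pi i/2)$, which lies in the range of $\Pi_0$, and $1-L\,\mathbb 1[L\text{ divides }i]$, which lies in the range of $\Pi_1$. Consequently $w\in H$ and

$$\|Tw\|^2=L^2/2+L(L-1)\le2K/A.\tag{4}$$

Let $S=\{0\le i<K/128:v_i=0\}$. Within this range, $S$ consists of the even indices not divisible by $L$, and the multiples of $L$ congruent to $1$ modulo $4$. The histogram of the theorem is

$$p_i=0\quad(i\in S),\qquad p_i=\frac{\kappa-v_i/2}K\quad(i\notin S),$$

where $\kappa$ is the normalizing constant. Since $|S|/K\to1/256$ and $\sum_iv_i=-K/L$, we have $\kappa=256/255+o(1)$.

Put $\sigma=1/(\beta\sqrt N)$ and $\|e\|_*=\sqrt N\|e\|_p$, so that $\|e\|_*\asymp\|Te\|/\sigma$. Define the random vector $\xi\in H$ by

$$\langle\xi,e\rangle_p=\frac1N\sum_jR_e(z_j)\qquad\text{for all }e\in H.$$

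It is the error of the linearized, unconstrained MLE.

**PROPOSITION 4.2.** *For $N\ge N_0$, the following hold together with probability at least $0.9$.*

*(i) $\sum_i\xi_i^4\le CK\sigma^4$.*

*(ii) Whenever $p+e\in\mathcal C$,*

$$\tfrac12\|e-\xi\|_*^2-\frac{CK}A\;\le\;\|\xi\|_*^2-2\big(\mathcal L(p+e)-\mathcal L(p)\big)\;\le\;2\|e-\xi\|_*^2+\frac{CK}A.$$

*(iii) Some vector $\lambda\ge0$ supported on $S$ satisfies*

$$\|\lambda\|\le2\sqrt K,\qquad\|\Pi_0\lambda\|_\infty\le1/L,\qquad\Pi_1\lambda=0,\qquad(\Pi_2\lambda)\cdot\xi\le-c_1\sigma K.$$

PROOF. Fix $\mu\in\mathbb R^K$, and let $e\in H$ represent the functional $x\mapsto\mu\cdot x$ in the Fisher inner product. Then $\mu\cdot\xi$ is the average of the centered variables $R_e(z_j)$. By Proposition 4.1,

$$\operatorname{Var}(\mu\cdot\xi)\asymp\sigma^2\|T^\dagger\mu\|^2,\tag{5}$$

and each summand is bounded by $C\sqrt K$ times its standard deviation. Since $N\ge K^3$, the fourth moment of $\mu\cdot\xi$ is at most four times its squared variance. When this variance is positive, the Berry–Esseen theorem gives a normal approximation with error $O(\sqrt{K/N})=o(1)$.

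(i) By (1), (5) and Markov's inequality, this holds with probability at least $0.99$.

(ii) Let $\mathbf R(z)$ list the values $R_e(z)$ over a Fisher-orthonormal basis of $H$. Then $E\,\mathbf R\mathbf R^{\mathsf T}=I$ and $\|\mathbf R\|^2\le CK$. The empirical average of $\mathbf R\mathbf R^{\mathsf T}$ thus has expected squared Frobenius distance at most $CK^2/N=o(1)$ from $I$. With probability $1-o(1)$, it is within $1/A$ of $I$ in operator norm.

For $p+e\in\mathcal C$ we have $|R_e|\le C/A$. Expanding $\ln(1+R_e)$ gives

$$2\big(\mathcal L(p+e)-\mathcal L(p)\big)=\|\xi\|_*^2-\|e-\xi\|_*^2+O(\|e\|_*^2/A),$$

simultaneously for all such $e$. Also $E\|\xi\|_*^2=K-1$, so $\|\xi\|_*^2\le100K$ with probability at least $0.99$. The claim follows from $\|e\|_*^2\le2\|e-\xi\|_*^2+2\|\xi\|_*^2$.

(iii) Put $m=K/(1024L)$. Pair each $i\in S$ below $4Lm$ with $i'=i+4Lm$. This partitions $S$ into $m(2L-1)\ge K/1024$ pairs. From each pair select the index with the smaller value of $\xi$. Give it weight $1$ if it is even and weight $2$ if it is odd. These weights form $\lambda$, and $\|\lambda\|\le2\sqrt K$.

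The two members of a pair agree modulo $4L$, so the following counts do not depend on the selection. Every residue class modulo $L$ has total weight $2m$, which gives $\Pi_1\lambda=0$. Moreover,

$$\sum_i\lambda_i\cos(\pi i/2)=0,\qquad\sum_i\lambda_i\sin(\pi i/2)=2m,$$

which gives $\|\Pi_0\lambda\|_\infty=4m/K\le1/L$.

Let $\bar\lambda$ be the deterministic vector which splits the weight of each pair equally. Each $\delta_i-\delta_{i'}$ lies in the range of $\Pi_2$. Hence

$$(\Pi_2\lambda)\cdot\xi\le(\Pi_2\bar\lambda)\cdot\xi-\frac12\sum_{\text{pairs}}|\xi_i-\xi_{i'}|.$$

By (5), the first term has standard deviation $O(\sigma\sqrt K)$, and each difference has standard deviation $\asymp\sigma$. The normal approximation gives $\Pr(|\xi_i-\xi_{i'}|\le c\sigma)\le0.01$ for a small absolute $c$. By Markov's inequality, at least half of the differences exceed $c\sigma$ with probability at least $0.98$. Thus (iii) holds with probability at least $0.98-o(1)$.

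The failure probabilities sum to at most $0.04+o(1)$. ■

We now exhibit a histogram which is much more likely than every accurate one. Let $\rho=c_1\sigma KL/2$.

**PROPOSITION 4.3.** *On the event of Proposition 4.2, there is $u\in\mathcal C$ such that $\mathcal L(p')\le\mathcal L(u)-c_2K$ for every $p'\in\mathcal C$ with $\|p'-p\|_1\le\rho$. If $N=N_0$, then also*

$$K\max_iu_i=256/255+o(1),\qquad\|u-p\|_1=1/4+o(1).$$

PROOF. Let $e=p'-p$ with $\|e\|_1\le\rho$. Since $e\ge0$ on $S$, part (iii) gives

$$\begin{aligned}0\le\lambda\cdot e&=(\Pi_0\lambda)\cdot e+(\Pi_2\lambda)\cdot(e-\xi)+(\Pi_2\lambda)\cdot\xi\\&\le\rho/L+C\sigma\sqrt K\,\|e-\xi\|_*-c_1\sigma K.\end{aligned}$$

Therefore

$$\|e-\xi\|_*^2\ge cK.\tag{6}$$

To construct $u$, put $\tau=A^{1/4}\sigma$. The condition $N\ge N_0$ means exactly that $\tau\le1/(2KL)$. Let $r_i=(\xi_i+\tau)_-$ on $S$, and let $r$ be constant off $S$ with $\sum_ir_i=0$. Define

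$$u=p+\xi+\tau w+r.$$

The entries of $u$ sum to one. They are nonnegative on $S$, because $w_i=1$ there. Off $S$, we have $p_i+\tau w_i\ge1/(2K)$, while (i) gives

$$\|r\|_\infty\le\|\xi\|_\infty\le CK^{1/4}\sigma=o(1/K).$$

Hence $u\in\mathcal C$.

On $S$ we have $r_i^2\le\xi_i^4/\tau^2$. Since $|S|\le K/2$, part (i) gives $\|r\|^2\le CK\sigma^2/\sqrt A$. Together with (4), this yields

$$\|u-p-\xi\|_*^2\le C\sigma^{-2}\big(\tau^2\|Tw\|^2+\|r\|^2\big)\le CK/\sqrt A.\tag{7}$$

Apply (ii) to $p'$ and to $u$. By (6) and (7),

$$2\big(\mathcal L(u)-\mathcal L(p')\big)\ge cK/2-CK/\sqrt A.$$

The constants do not depend on $A$, so the first claim holds for large $A$.

If $N=N_0$, then $\tau=(1-o(1))/(2KL)$. Thus $u_i=p_i+v_i/(2K)+o(1/K)$ uniformly in $i$. The remaining claims follow from the definition of $p$ and from $\|v\|_1=(1/2+o(1))K$. ■

PROOF OF THEOREM 4.1(b). We have $\rho=\frac12c_1\sqrt A\,K^{3/2}/(\varepsilon\sqrt N)$. Apply Proposition 4.3 with $c_0<\min\{c_2,c_1/2\}$. ■

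### 4.4 Properties of the EM Iterates

The EM sequence could still pass close to $p$ on its way to the maximum. We exclude this with an inequality of Csiszár and Tusnády [8], whose short proof we include. Write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**PROPOSITION 4.4.** *If $u\in\mathcal C$ and $\mathcal L(p^t)\le\mathcal L(u)$, then $\mathrm{KL}(u^+\|p^{t+1})\le\mathrm{KL}(u^+\|p^t)$.*

PROOF. Put $\alpha_{ij}=u_ik_i(z_j)/(Nq_u(z_j))$. Then $\sum_j\alpha_{ij}=u_i^+$ and $\sum_i\alpha_{ij}=1/N$. For $u_i>0$,

$$\frac{p_i^{t+1}}{p_i^t}=\frac{u_i^+}{u_i}\sum_j\frac{\alpha_{ij}}{u_i^+}\,\frac{q_u(z_j)}{q_{p^t}(z_j)}.$$

Jensen's inequality now gives

$$\sum_iu_i^+\ln\frac{p_i^{t+1}}{p_i^t}\ge\mathrm{KL}(u^+\|u)+\frac{\mathcal L(u)-\mathcal L(p^t)}N\ge0.\qquad■$$

PROOF OF THEOREM 4.1(c). At $N=N_0$ we have $\rho=(1-o(1))\,c_1/(4A^{1/4})$. This is bounded below by a positive constant, and it is less than $0.1$ for large $A$.

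Take $u$ from Proposition 4.3. Proposition 4.1 gives $u_i^+=u_i(1+O(1/A))$. For large $A$ and $L$, it follows that

$$\mathrm{KL}(u^+\|p^0)\le\ln\big(K\max_iu_i^+\big)\le1/128,\qquad\|u^+-p\|_1\ge0.24.$$

Suppose that $\|p^t-p\|_1\le\rho$ for some $t$. Then $\mathcal L(p^t)<\mathcal L(u)$, and by monotonicity the same holds for all earlier iterates. Proposition 4.4 gives $\mathrm{KL}(u^+\|p^t)\le1/128$. By Pinsker's inequality, $\|u^+-p^t\|_1\le1/8$. Hence $\|u^+-p\|_1\le0.225$, a contradiction. ■

## 5. A SIMPLE PERTURBATION WITH A POLYNOMIAL GAP

The additive of Section 4 was designed to reach the extreme. A polynomial gap also occurs for a very plain density. Keep the bins of unit length, fix $1/4<a<1/2$, and let

$$f_Y(y)=\begin{cases}1-2a&|y|\le1/2,\\a&1/2<|y|\le3/2,\\0&\text{otherwise.}\end{cases}$$

Define $\omega\in(\pi/2,\pi)$ by $\cos\omega=1-1/(2a)$.

**THEOREM 5.1.** *Suppose that $\omega/\pi$ is irrational. There are $c,C>0$, depending only on $a$, such that:*

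*(a) For all $K$ and $N$, linear inversion followed by an $\ell_1$ projection on $\mathcal C$ has information loss at most $CK/\sqrt N$ on every histogram.*

*(b) For infinitely many $K$, some $p\in\mathcal C$ satisfies*

$$\liminf_{N\to\infty}\sqrt N\;\mathcal I(p,\hat p_{ML})\ge cK^{5/4}.$$

PROOF. The proof is given in Appendix A. ■

**Example 1.** For steps of heights $2/7,\,3/7,\,2/7$ we have $2\cos\omega=-3/2$. This is not an algebraic integer, so $\omega/\pi$ is irrational and the theorem applies. The hypothesis excludes only countably many values of $a$. It therefore holds for densities arbitrarily close to the uniform case $a=1/3$, although not for that case itself. ■

## 6. CONCLUSIONS AND SUMMARY

For histograms on $K$ known bins, the worst-case information loss of the MLE can be improved by a factor of order $\sqrt K$, and never by more. Linear inversion achieves the full improvement under an additive perturbation which is order-optimal for local differential privacy. A good perturbation and a provably convergent EM algorithm therefore do not ensure a good reconstruction.

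Our lower bounds use histograms with empty bins, so they are compatible with the efficiency of the MLE in the interior of the simplex. They make no claim about exactly uniform or Gaussian noise. The statement about all stopping rules is proved at the sample size $N_0$ only. We leave open whether $1/4$ is the right exponent for three-step noise.

## APPENDIX

### A. PROOF OF THEOREM 5.1

Constants in this appendix depend only on $a$. Extend vectors by zero to all of $\mathbb Z$, and define

$$(De)_s=e_{s-1}-2\cos\omega\;e_s+e_{s+1}.$$

Then $q_e$ is linear between integers, and $q_e(s)=a(De)_s$. The operator $D$ annihilates $\cos\omega i$ and $\sin\omega i$. Let $G(m)=\sin(\omega m)/\sin\omega$ for $m>0$, and $G(m)=0$ otherwise. The function $G$ is bounded and satisfies $DG=\delta_0$.

**Part (a).** We have $p_i=\sum_sG(i-s)(Dp)_s$. By (3),

$$\tilde p_i=\frac1{aN}\sum_j(4-6\{z_j\})\,G(i-\lfloor z_j\rfloor)$$

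is an unbiased average of bounded variables. Hence $E\|\tilde p-p\|_1\le CK/\sqrt N$. The projection at most doubles this error.

**The histogram for part (b).** Since $\omega/\pi$ is irrational, infinitely many reduced fractions $l/Q$ satisfy $|\omega/(2\pi)-l/Q|<Q^{-2}$. For such $Q$, any $Q$ consecutive multiples of $\omega$ lie within $2\pi/Q$ of the respective vertices of a regular $Q$-gon. They therefore meet every arc of length $\eta=20/Q$.

Let $B$ be a large integer, to be fixed at the end. Until then, constants do not depend on $B$. Take $Q$ large, and put

$$n=B^3Q,\qquad K=15nQ.$$

Divide the middle third of the bins into $n$ blocks $I_1,\dots,I_n$ of length $5Q$. Choose $i_k$ in the second fifth of $I_k$ and $j_k$ in its fourth fifth, so that modulo $2\pi$,

$$\omega i_k\in[\eta,2\eta],\qquad\omega j_k\in[\pi-2\eta,\pi-\eta].$$

Let $S$ consist of these $2n$ indices. They are more than $Q$ apart. Let $p$ be uniform on the complement of $S$.

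**The limit law.** For integers $-1\le s\le K$ we have $q_p(s)\asymp1/K$, and every $q_e$ vanishes at the other integers. So the ratios $k_i/q_p$ are bounded. As in Proposition 4.1, the norm $\|e\|_*=\|e\|_p/\sqrt K$ on $H$ satisfies $\|e\|_*\asymp\|De\|$.

Let $\xi$ be a standard Gaussian vector of the Euclidean space $(H,\|\cdot\|_*)$. Let $\hat e$ be its projection on the cone $\{e\in H:e\ge0\text{ on }S\}$. The boundary limit theorem for the MLE [17] gives

$$\sqrt{NK}\,(\hat p_{ML}-p)\Longrightarrow\hat e\qquad(N\to\infty).\tag{8}$$

Indeed, the rescaled log-likelihood is concave. By the bounded ratios, it converges in law, uniformly on compact sets, to $\langle\xi,e\rangle_*-\|e\|_*^2/2$. The rescaled simplex eventually agrees with the cone on each compact set.

**Test vectors.** For $e\in\mathbb R^K$, the vector $e^\circ=e-(\sum_ie_i)\,p$ lies in $H$ and agrees with $e$ on $S$. Since $\sum_ie_i=a\sum_s(De)_s$ and $\|Dp\|\le C/\sqrt K$, we have $\|e^\circ\|_*\le C\|De\|$.

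If $e_i=g_i\cos(\omega i+\varphi)$, then $|(De)_i|\le|g_{i+1}-g_i|+|g_i-g_{i-1}|$. We use this twice.

First, let $g$ be a trapezoid which equals one on the middle third and vanishes at the ends. The vector $w_i=g_i\sin(\omega i)/\sin\eta$ satisfies

$$w\ge1\text{ on }S,\qquad\|Dw\|^2\le CQ^2/K.$$

Second, for $s\in S$ let $b^s_i=\max(1-|i-s|/Q,\,0)\cos\omega(i-s)$. This vector equals one at $s$ and zero on the rest of $S$. The supports have bounded overlap, so for any coefficients $r_s$,

$$\Big\|D\sum_sr_sb^s\Big\|^2\le\frac CQ\sum_sr_s^2.$$

**The cone is close to $\xi$.** Let $H'$ consist of the vectors in $H$ which vanish at all $i\equiv0,1\pmod{BQ}$. Let $\xi'$ be the orthogonal projection of $\xi$ on $H'$. The codimension of $H'$ is at most $Cn/B$, so $E\|\xi-\xi'\|_*^2\le Cn/B$.

For $e\in H'$, solving the recurrence from the preceding pair of zeros gives $|e_i|\le C\sqrt{BQ}\,\|De\|$. Hence $\operatorname{Var}\xi_i'\le CBQ$. Put $\tau=B^2\sqrt Q$ and $r_s=(\xi_s'+\tau)_-$. Then

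$$Er_s^2\le E(\xi_s')^4/\tau^2\le CQ/B^2.$$

The vector $\xi'+(\tau w+\sum_sr_sb^s)^\circ$ belongs to the cone. Since $\hat e$ is the nearest point of the cone to $\xi$,

$$E\|\hat e-\xi\|_*^2\le C\Big(\frac nB+\frac{B^4Q^3}K+\frac n{B^2}\Big)\le\frac{Cn}B.\tag{9}$$

**The projection is large.** Let $\mu^k$ be the Euclidean projection of $\delta_{i_k}+\delta_{j_k}$ on the span of the restrictions of $\cos\omega i$ and $\sin\omega i$ to $I_k$. Both inner products are $O(1/Q)$, and the Gram matrix is $(5Q/2)I+O(1)$. Thus $\|\mu^k\|_\infty\le C/Q^2$. Put $\lambda^k=\delta_{i_k}+\delta_{j_k}-\mu^k$. Since $\hat e\ge0$ on $S$,

$$\sum_k(\lambda^k\cdot\hat e)_-\le CQ^{-2}\|\hat e\|_1.\tag{10}$$

On $I_k$, any vector $e$ differs from $\sum_{s\in I_k}G(i-s)(De)_s$ by a combination of $\cos\omega i$ and $\sin\omega i$. The vector $\lambda^k$ annihilates these combinations, and $\|\lambda^k\|_1\le C$. Therefore, for $e\in H$,

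$$\sum_k|\lambda^k\cdot e|\le C\|De\|_1\le C\sqrt K\,\|e\|_*.\tag{11}$$

The test vector $e=(b^{i_k})^\circ$ has $\lambda^k\cdot e=1-O(1/Q)$ and $\|e\|_*\le C/\sqrt Q$. So the centered Gaussian $\lambda^k\cdot\xi$ has standard deviation at least $c\sqrt Q$.

Now sum the inequality

$$(\lambda^k\cdot\xi)_-\le(\lambda^k\cdot\hat e)_-+|\lambda^k\cdot(\hat e-\xi)|$$

over $k$ and take expectations. By (9), (10) and (11),

$$cn\sqrt Q\le CQ^{-2}E\|\hat e\|_1+Cn\sqrt{Q/B}.$$

Fix $B$ so large that the last term is at most half of the left side. Then $n\asymp Q\asymp\sqrt K$, and

$$E\|\hat e\|_1\ge cnQ^{5/2}\ge c'K^{7/4}.$$

Part (b) follows from (8) and Fatou's lemma. ■
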